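# Causal Strategic Learning without Cooperation: Minimax Rates under Competitive Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several decision makers publish scoring rules, strategic agents respond, and each decision maker sees outcomes only for the agents who accept its offer. Vo, Aadil, Chau and Muandet showed that causal parameters can be recovered in this model if the agents are homogeneous and all decision makers follow a cooperative protocol. We remove both requirements and determine the minimax error. After $T$ rounds against arbitrary adaptive rivals, it is of order $\min\{T^{-1/2}+h,\rho_T\}$. Here $h$ measures the heterogeneity of the agents' responses, and $\rho_T$ is determined by the rivals' admission rules. Against $q\ge2$ rivals who use ranking selection, $\rho_T\asymp T^{-1/(q+1)}$. One decision maker attains this rate alone, without knowing $h$, provided it learns which of its enrolled agents held a competing offer. The rate $T^{-1/2}+h$ needs no such information. Finally, if a rival admits its top applicants with certainty, arbitrarily small heterogeneity can destroy identification under every adaptive experiment.

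**Keywords:** Causal Inference · Strategic Learning · Minimax Estimation

## 1 Introduction

A published decision rule changes the behaviour of the people it evaluates. To reward improvement rather than gaming, a decision maker (DM) must know which attributes cause the outcome (Miller et al., 2020). The same responses can reveal these causes: Shavit et al. (2020) use a sequence of rules as interventions, and Harris et al. (2022) use the deployed rule as an instrumental variable.

Consider a college that wants to learn how school results affect college grades. It sees grades only for students who enrol. When it changes its rule, applicants redirect their effort, other colleges admit different people, and its own intake changes. The rule is then no longer a valid instrument.

Vo et al. (2024) introduced this problem of competitive selection. Their main identification result (Theorem 3.8, "Local exogeneity, extended") compares two rounds. It states that the shift in the mean outcome of enrolled agents is the inner product of the causal parameter with the shift in their mean covariates. It has three requirements:

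- all agents convert effort into covariates in the same way (their H1);
- all agents have the same preferences and compliance behaviour (their H2);
- every DM uses ranking selection and changes its parameter between the two rounds only by a positive factor (their cooperative protocol).

They argue from simulations that a DM cannot remove the selection bias on its own. They give no finite-sample guarantee and leave heterogeneous agents to future work.

We show that one DM can recover its causal parameter without cooperation, H1 or H2, and we find the optimal rate (Theorem 3.3). For example, suppose that students agree on an ordering of the colleges, respond heterogeneously, and face ranking selection. The minimax error is then $T^{-1/2}$ for the first college, $\sqrt{\log T/T}$ for the second, and $T^{-1/k}$ for the $k$-th when $k\ge3$.

The upper bound builds on known ideas. That rescaling preserves the ranks of homogeneous agents is the observation of Vo et al.; see also Liu et al. (2022). Randomly perturbed rules are used to estimate policy gradients by Munro (2025) and Sahoo and Wager (2025). We apply inverse probability weights (Horvitz and Thompson, 1952) within a principal stratum (Frangakis and Rubin, 2002), and conditioning on a student's offers recalls Dale and Krueger (2002). Clipped weights and slow rates under weak overlap are studied by Khan and Tamer (2010), Ma et al. (2022) and Mou et al. (2023). Our $\rho_T$ is a modulus of the kind found in that literature.

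The lower bound needs a new argument. In missing-data problems, one perturbs the outcome wherever it is rarely seen. Here a single population must explain the data under a continuum of possible rules. This restriction matters: for homogeneous agents it yields the rate $T^{-1/2}$ even without overlap. We construct nearly homogeneous populations in which the agents with a given covariate value form a circle. The mean value property of harmonic functions then lets confounding imitate a causal effect under all rules at once. The closest negative results we know are those of Kasy (2011), on control functions, and Hoderlein et al. (2017), on random causal coefficients. Our causal coefficient is constant and would be identified without selection. Recent work on competing colleges (Bentley et al., 2026) and manipulable eligibility (Bong, 2026) concerns admission outcomes and welfare rather than this estimation problem.

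Section 2 gives the model, Section 3 the results, and Section 4 the rates for common admission rules. Section 5 concludes. The proofs are in Appendix A.

## 2 Causal Strategic Learning with Non-cooperative Selection

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. There are $n$ DMs, and one agent arrives in each round $t\in[T]$. We fix a DM $i$, call the others its rivals, and omit $i$ from its outcome, noise and causal parameter.

**Agents' responses.** In round $t$, each DM $j$ posts a non-zero $\theta_{jt}\in\mathbb R^m$ with $\|\theta_{jt}\|\le1$. These vectors form the profile $\theta_t^{\rm all}$. As in Vo et al., an agent who takes action $a$ has covariates $X_t=B_t+\mathcal E_ta$ and utility $\sum_j\gamma_{jt}X_t^\top\theta_{jt}-\|a\|^2/2$, with $\gamma_{jt}\ge0$. The best response and the potential outcome at DM $i$ are
$$X_t=B_t+\sum_{j=1}^nA_{jt}\theta_{jt},\qquad Y_t=X_t^\top\theta^*+O_t,$$
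where $A_{jt}=\gamma_{jt}\mathcal E_t\mathcal E_t^\top\succeq0$.

**Selection.** Let $F_{jt}$ be the population CDF of $X_t^\top\theta_{jt}$ under the current profile. The agent's rank at DM $j$ is $R_{jt}=F_{jt}(X_t^\top\theta_{jt})$. DM $j$ makes an offer, written $W_{jt}=1$, with probability $\varphi_j(R_{jt})$, using independent randomness. Each $\varphi_j:[0,1]\to[0,1]$ is public and non-decreasing. The ranking selection of Vo et al. is $\varphi_j(r)=r$, and their experiments use a cutoff.

**Compliance.** Let $J$ be a known set containing the rivals whose offers can affect enrolment at DM $i$. One may always take all rivals. The agent has an acceptance function $C_t:\{0,1\}^J\to\{0,1\}$, and the indicator of enrolment at DM $i$ is
$$D_t=W_{it}\,C_t(W_{Jt}).$$
The *types* $(B_t,(A_{jt})_j,C_t,O_t)$ are i.i.d., and each is independent of the past and of the current profile. The components of a type may be arbitrarily dependent. In particular, acceptance may depend on the hidden noise $O_t$. The homogeneous model of Vo et al. is the case where the $A_{jt}$ are non-random and $C_t$ is independent of the rest of the type.

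**Decision makers' information.** The rivals' parameters may be any randomised functions of the whole past. As in Vo et al., DMs post simultaneously. Let $\mathcal G_t$ be generated by all variables of earlier rounds and the rivals' round-$t$ parameters, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$.

For each enrolled agent, DM $i$ records $X_t$ and $Y_t$. Some results also use
$$S_t=D_t\mathbf 1\{W_{Jt}=0\},\qquad \pi_t=\varphi_i(R_{it})\prod_{j\in J}\bigl(1-\varphi_j(R_{jt})\bigr).$$
Thus $S_t$ marks an enrolled agent with no competing offer. The probability $\pi_t$ is computed from the published selection rules, which are known in the perfect-information setting of Vo et al.

## 3 Main Results

Our rates use the following assumptions, with constants $\Lambda\ge1$ and $h\ge0$. We omit $t$ for a generic agent.

**G1.** *Boundedness:* $\|\theta^*\|\le1$, $\|B\|+\sum_j\|A_j\|\le\Lambda$, and $\mathbb E[O^2\mid B,(A_j)_j,C]\le\Lambda^2$.

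**G2.** *No ties:* for every unit vector $v$, $B^\top v$ has a density bounded by $\Lambda$, and $X^\top v$ has a continuous CDF under every profile.

**G3.** *Relevance:* $\mathbb E[C(0)A_i]\succeq I/\Lambda$. Also, $\mathbb P(C(W_J)=1)\ge1/\Lambda$ for every $\theta_i$ and all parameters that the rivals' strategies can post.

**G4.** *Heterogeneity level:* $\sum_j\|A_j-\mathbb EA_j\|\le h$ almost surely.

G3 says that DM $i$ can move every covariate and that some agents would accept its offer. G4 only indexes the difficulty of the problem, because G1 implies G4 with $h=2\Lambda$.

An *environment* consists of $\theta^*$, the law of the types, and the rivals' strategies. For fixed $m,n,J,\Lambda$ and rival functions $\varphi_j$, let $\mathcal P_h$ be the class of environments satisfying G1–G4.

### 3.1 Impact of Non-cooperative Rivals

We first replace the agreement between DMs by a private coin.

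**Definition 1 (Unilateral protocol).** Let $v_1,v_2,\dots$ cycle through an orthonormal basis of $\mathbb R^m$. In round $t$, DM $i$ draws a fresh uniform sign $\xi_t\in\{-1,1\}$ and posts $\theta_{it}=(3+\xi_t)v_t/4$.

**Theorem 3.1 (Unilateral exogeneity).** *Suppose that the $A_j$ are non-random and that $B,O$ are integrable. Then the joint law of the type and $D_t$ depends on the profile only through the directions $\theta_{jt}/\|\theta_{jt}\|$. Under the unilateral protocol, for any rival strategies,*
$$\begin{aligned}&\mathbb E_t[Y_t\mid D_t=1,\xi_t=1]-\mathbb E_t[Y_t\mid D_t=1,\xi_t=-1]\\&\quad=\bigl(\mathbb E_t[X_t\mid D_t=1,\xi_t=1]-\mathbb E_t[X_t\mid D_t=1,\xi_t=-1]\bigr)^\top\theta^*\end{aligned}$$
*whenever $\mathbb E_tD_t>0$.*

The first assertion contains Theorem 3.8 of Vo et al., without their restriction on compliance. The second removes the cooperation. Rivals post before seeing the coin, so their parameters are automatically the same for its two values.

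### 3.2 Impact of Heterogeneous Agents

When $h>0$, rescaling can reorder the agents. However, the agents who would accept a sole offer form a fixed subpopulation, and weighting recovers its moments.

**Theorem 3.2 (Global exogeneity).** *Let $\theta^{\rm all}$ and $\tilde\theta^{\rm all}$ be any two profiles under which $X_t,O_t$ are integrable and $\pi_t>0$ almost surely. Then*
$$\mathbb E\Bigl[\frac{S_tY_t}{\pi_t};\theta^{\rm all}\Bigr]-\mathbb E\Bigl[\frac{S_tY_t}{\pi_t};\tilde\theta^{\rm all}\Bigr]=\Bigl(\mathbb E\Bigl[\frac{S_tX_t}{\pi_t};\theta^{\rm all}\Bigr]-\mathbb E\Bigl[\frac{S_tX_t}{\pi_t};\tilde\theta^{\rm all}\Bigr]\Bigr)^{\!\top}\theta^*.$$

Positivity holds under ranking selection without ties, but the weights can have infinite variance. The next quantity measures the resulting cost.

**Definition 2 (Critical radius).** Let
$$\psi(u)=\prod_{j\in J}\bigl(1-\varphi_j(1-u)\bigr),\qquad u\in[0,1].$$
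This non-decreasing function is the probability of no competing offer for an agent with rank $1-u$ at every rival. The critical radius $\rho_T$ is the solution of
$$\rho=\int_0^1\min\Bigl\{1,\frac1{T\rho\,\psi(u)}\Bigr\}\,du,\tag{1}$$
where the integrand is $1$ if $\psi(u)=0$.

The right side is continuous and non-increasing in $\rho$, is at most $1$, and tends to $1$ as $\rho\downarrow0$. Hence the solution exists and is unique. Since $\psi\le1$, it satisfies $T^{-1/2}\le\rho_T\le1$.

**Causal parameters estimation.** Our estimator fits the unweighted moments inside a confidence set built from the weighted ones. This gives adaptation to $h$, in the spirit of Lepski (1990).

> **Algorithm 1: Unilateral mean-shift regression**
>
> **Parameters:** $T\ge m$, $\Lambda$, an admission floor $\eta\in(0,1]$, and a failure probability $\alpha\in(0,1)$.
>
> 1. Follow the unilateral protocol for $T$ rounds with $\varphi_i(r)=\eta+(1-\eta)r$.
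> 2. Set $\tau=1/(T\rho_T)$, $w_t^{(0)}=D_t$ and $w_t^{(1)}=S_t/\max\{\pi_t,\eta\tau\}$.
> 3. For $k=0,1$, form $g_k(\theta)=T^{-1}\sum_t\xi_tw_t^{(k)}v_t(Y_t-X_t^\top\theta)$.
> 4. Return a minimiser $\hat\theta$ of $\|g_0(\theta)\|$ subject to $\|\theta\|\le1$ and $\|g_1(\theta)\|\le\lambda_1:=9n\Lambda\rho_T/\sqrt{\alpha\eta}$. Return $0$ if there is no feasible point.

The last step is a convex program in $m$ variables. For lower bounds, a *procedure* is any adaptive, randomised way for DM $i$ to choose parameters, make offers and produce an estimate. It may use the covariates and offers of all applicants, and the outcomes of its own enrolled agents.

**Theorem 3.3 (Minimax rate).** *Let $r_T(h)=\min\{T^{-1/2}+h,\ \rho_T\}$.*

*(a) For every $h\ge0$ and every environment in $\mathcal P_h$, Algorithm 1 satisfies*
$$\|\hat\theta-\theta^*\|\le\frac{416\,mn\Lambda^5}{\sqrt{\alpha\eta}}\;r_T(h)$$
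*with probability at least $1-\alpha$.*

*(b) Suppose that $\Lambda\ge\max\{2n,\ 3+\sqrt m,\ 1/\int_0^1\psi\}$. For every $h\ge0$, every $T\ge1$ and every procedure, some environment in $\mathcal P_h$ satisfies*
$$\mathbb P\Bigl(\|\hat\theta-\theta^*\|\ge\frac{r_T(h)}{2880}\Bigr)\ge\frac38.$$

In the environments used for (b), agents have identical preferences and acceptance functions, so H2 holds. The rivals post the same vector in every round, so they meet the proportionality requirement of the cooperative protocol. Imposing these two conditions therefore does not improve the worst-case rate.

One branch of the bound needs less information.

**Corollary 3.4 (Own data only).** *Follow the unilateral protocol for $T\ge m$ rounds with $\varphi_i(r)=r$, and minimise $\|g_0\|$ over the unit ball. In every environment in $\mathcal P_h$, with probability at least $1-\alpha$, the error is at most $416\,mn\Lambda^5(T^{-1/2}+h)/\sqrt\alpha$.*

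This estimator never observes the rivals' parameters, rules or offers. In the homogeneous model of Vo et al., it has the optimal rate $T^{-1/2}$. At the other extreme, we can say exactly when consistent estimation is impossible.

**Theorem 3.5 (Identification threshold).** *Let $h>0$, and let $\Lambda$ be as in Theorem 3.3(b). Uniformly consistent estimation over $\mathcal P_h$ is possible if and only if $\varphi_j(r)<1$ for all $r<1$ and $j\in J$.*

*If $\varphi_j(1-u_0)=1$ for some $j\in J$ and $u_0>0$, then $\mathcal P_h$ contains two environments whose causal parameters are at distance $\min\{h,u_0\}/720$ and whose data have the same law for every procedure and every $T$.*

## 4 Examples

We evaluate the rates analytically for three kinds of admission rule. The calculations are in Appendix A.4.

**Ranking selection.** Suppose that the $q=|J|$ relevant rivals use $\varphi_j(r)=r$, so that $\psi(u)=u^q$. For $T\ge2$, Theorem 3.3 gives the following orders.

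| Relevant rivals | Minimax error |
|---|---|
| $q=0$ | $T^{-1/2}$ |
| $q=1$ | $\min\{T^{-1/2}+h,\ \sqrt{\log T/T}\}$ |
| $q\ge2$ | $\min\{T^{-1/2}+h,\ T^{-1/(q+1)}\}$ |

If students accept their best offer under a common ordering, the $k$-th college has $q=k-1$. In this case $S_t=D_t$, so it need not observe competing offers. The lower bound is proved with this compliance behaviour, which gives the rates quoted in the introduction.

**Cutoff selection.** Suppose that a relevant rival admits a fixed top fraction, as in the experiments of Vo et al. Then $\rho_T$ is at least that fraction, and the minimax error has order $\min\{T^{-1/2}+h,1\}$. The bias of order $h$ in Corollary 3.4 is unavoidable.

**Capped selection.** If $\varphi_j\le1-c$ for all $j\in J$, then $\rho_T\le(c^qT)^{-1/2}$. A regulator can thus restore the parametric rate for fully heterogeneous agents by capping admission probabilities, with no coordination of parameters.

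## 5 Conclusion

Causal parameters can be learned under competitive selection by one DM acting alone. The optimal error is governed by the heterogeneity of the agents' responses and by how often the rivals reject their best applicants.

The bounds match in $T$ and $h$, but we have not optimised their dependence on $m,n,\Lambda$ or the confidence level. We retain from Vo et al. the linear outcome model, population ranks, and utilities that depend on scores rather than admission probabilities. The optimal rate remains open when competing offers are hidden and compliance depends on the type. There we have only the upper bound of Corollary 3.4.

## Appendix A. Proofs of the Main Results

### A.1 Exogeneity (Theorems 3.1 and 3.2)

*Proof of Theorem 3.1.* Under a fixed profile, $X-B$ is non-random. Let $u_j=\theta_j/\|\theta_j\|$, and let $B'$ be an independent copy of $B$. Then
$$R_j=\mathbb P(B'^\top u_j\le B^\top u_j\mid B).$$
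Given the type, the law of the offers, and hence of $D$, depends only on the $u_j$.

Given $\mathcal G_t$, both values of $\xi_t$ produce the same directions. Thus $\mathbb E_t[O_t\mid D_t=1,\xi_t]$ does not depend on $\xi_t$. Substituting $Y_t=X_t^\top\theta^*+O_t$ gives the identity. ∎

*Proof of Theorem 3.2.* We have $S_t=C_t(0)W_{it}\mathbf 1\{W_{Jt}=0\}$. Given the type and the profile, $S_t/\pi_t$ therefore has mean $C_t(0)$. Under either profile,
$$\mathbb E[S_t(Y_t-X_t^\top\theta^*)/\pi_t]=\mathbb E[C(0)O].$$
Subtracting the two equations gives the result. ∎

### A.2 Upper Bound (Theorem 3.3(a) and Corollary 3.4)

The first lemma converts moment bounds into an error bound. The next two verify its hypotheses for the two weights. By G2, each rank is uniform on $[0,1]$ given the profile. By G1, $\|X_t\|\le\Lambda$.

**Lemma A.1.** *Under the unilateral protocol with $T\ge m$, let $w_t$ be a weight determined by the end of round $t$, and set $g(\theta)=T^{-1}\sum_t\xi_tw_tv_t(Y_t-X_t^\top\theta)$. Suppose that there are a fixed symmetric $N\succeq I/\Lambda$ and $\mathcal G_t$-measurable numbers $p_t\ge p_{\min}>0$ such that*
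$$|\mathbb E_t[\xi_tw_tO_t]|\le\beta,\qquad\|\mathbb E_t[\xi_tw_tX_t]-p_tNv_t/4\|\le\beta,$$
$$\mathbb E_t[w_t^2O_t^2]\le\sigma^2,\qquad\mathbb E_t[w_t^2\|X_t\|^2]\le\sigma^2.$$
*Let $\lambda\ge3\sqrt{2/\alpha}\,(\beta+\sigma/\sqrt T)$. With probability at least $1-\alpha/2$, we have $\|g(\theta^*)\|\le\lambda$, and every $\theta$ in the unit ball with $\|g(\theta)\|\le\lambda$ satisfies $\|\theta-\theta^*\|\le16m\Lambda\lambda/p_{\min}$.*

*Proof.* Write $g(\theta)=a+G(\theta^*-\theta)$, where
$$a=\frac1T\sum_t\xi_tw_tO_tv_t,\qquad G=\frac1T\sum_t\xi_tw_tv_tX_t^\top.$$
Put $\bar G=(4T)^{-1}\sum_tp_tv_tv_t^\top N$. Each basis vector occurs at least $\lfloor T/m\rfloor\ge T/(2m)$ times. Hence the least singular value of $\bar G$ is at least $p_{\min}/(8m\Lambda)$.

Each of $a$ and $G-\bar G$ is the sum of a term of norm at most $\beta$ and an average of martingale differences with second moments at most $\sigma^2$. For matrices we use the Frobenius norm here. Each therefore has $L^2$ norm at most $\beta+\sigma/\sqrt T$. Markov's inequality, applied to the square, gives
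$$\|a\|+2\|G-\bar G\|\le\lambda$$
with probability at least $1-\alpha/2$.

On this event, $\|g(\theta)-\bar G(\theta^*-\theta)\|\le\lambda$ throughout the unit ball. So $\|g(\theta^*)\|\le\lambda$, and $\|g(\theta)\|\le\lambda$ implies $\|\bar G(\theta^*-\theta)\|\le2\lambda$. ∎

**Lemma A.2.** *For any $\eta\in[0,1]$, the weights $w_t^{(0)}=D_t$ satisfy the hypotheses of Lemma A.1 with*
$$N=\mathbb EA_i,\qquad p_{\min}=\frac1{2\Lambda^2},\qquad\beta=3n\Lambda^2h,\qquad\sigma=\Lambda.$$

*Proof.* Condition on $\mathcal G_t$, omit $t$, and use superscripts $\pm$ for the two values of the coin. The direction $u_j=\theta_j/\|\theta_j\|$ does not depend on the coin. Let $F_j^\circ$ be the CDF of $B^\top u_j$. Then $R_j^\circ=F_j^\circ(B^\top u_j)$ is uniform.

By G4, $(X^\pm)^\top u_j$ equals $B^\top u_j$ plus a constant plus an error of absolute value at most $h$. Comparing the agent with an independent copy gives
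$$F_j^\circ(B^\top u_j-2h)\le R_j^\pm\le F_j^\circ(B^\top u_j+2h).$$
By G2, $|R_j^\pm-R_j^\circ|\le\nu:=2\Lambda h$. Extend $\varphi_j$ by its endpoint values outside $[0,1]$. Monotonicity gives
$$\mathbb E_t|\varphi_j(R_j^+)-\varphi_j(R_j^-)|\le\int_0^1\bigl(\varphi_j(r+\nu)-\varphi_j(r-\nu)\bigr)dr\le2\nu.$$

Let $Q^\pm$ be the probability of enrolment given the type. It is a function of $(B,(A_j)_j,C)$. Couple each offer under the two signs with a common uniform variable. A union bound yields $\mathbb E_t|Q^+-Q^-|\le4n\Lambda h$. Therefore
$$|\mathbb E_t[\xi DO]|=\tfrac12|\mathbb E_t[(Q^+-Q^-)O]|\le2n\Lambda^2h.$$
Since $X^+-X^-=A_iv/2$, we also have
$$\mathbb E_t[\xi DX]=\tfrac14\mathbb E_t[Q^+A_i]v+\tfrac12\mathbb E_t[(Q^+-Q^-)X^-].$$
With $p_t=\mathbb E_tQ^+$, this differs from $p_tNv/4$ by at most $h/4+2n\Lambda^2h\le\beta$.

Next, write $Q^+=\varphi_i(R_i^+)V$, where $V\in[0,1]$ is the conditional probability that $C(W_J)=1$. We have $\varphi_i(r)\ge r$, and $\mathbb E_tV\ge1/\Lambda$ by G3. Hence
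$$p_t\ge\int_0^1\mathbb E_t[V\mathbf 1\{R_i^+>r\}]\,dr\ge\int_0^1(1/\Lambda-r)_+\,dr=\frac1{2\Lambda^2}.$$
Finally, $N\succeq\mathbb E[C(0)A_i]\succeq I/\Lambda$, and the second-moment bounds follow from G1. ∎

For the rest of the appendix, put $\tau=1/(T\rho_T)$ and $b_T(u)=\min\{1,\tau/\psi(u)\}$. This function is non-increasing. By (1) and $\psi b_T\le\tau$,
$$\int_0^1b_T=\rho_T,\qquad\int_0^1\psi b_T^2\le\tau\rho_T=\frac1T.\tag{2}$$

**Lemma A.3.** *For $\eta>0$, the weights $w_t^{(1)}$ satisfy the hypotheses of Lemma A.1 with*
$$N=\mathbb E[C(0)A_i],\qquad p_t=p_{\min}=1,\qquad\beta=n\Lambda\rho_T,\qquad\sigma^2=n\Lambda^2T\rho_T^2/\eta.$$

*Proof.* Omit $t$ except in $\pi_t$, and let $U=\min_{j\in J}(1-R_j)$. Then $\pi_t\ge\eta\psi(U)$. Whatever the dependence among the ranks,
$$\mathbb E_tb_T(U)\le\sum_{j\in J}\mathbb E_tb_T(1-R_j)\le n\rho_T.$$
If $J$ is empty, take $U=1$. Then $b_T\equiv\rho_T$, and the final bound still holds.

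Given the type and the profile, $w^{(1)}$ has mean $C(0)\min\{1,\pi_t/(\eta\tau)\}$. This differs from $C(0)$ by at most $\mathbf 1\{\psi(U)<\tau\}\le b_T(U)$. Its conditional second moment is at most
$$\frac{\pi_t}{\max\{\pi_t,\eta\tau\}^2}\le\frac1{\eta\max\{\psi(U),\tau\}}=\frac{b_T(U)}{\eta\tau}.$$

Independence of the coin gives $\mathbb E_t[\xi C(0)O]=0$ and $\mathbb E_t[\xi C(0)X]=Nv/4$. Given the profile, $U$ is a function of $(B,(A_j)_j)$. By G1, both biases are thus at most $n\Lambda\rho_T$, and both second moments are at most $n\Lambda^2\rho_T/(\eta\tau)=\sigma^2$. ∎

*Main proof.* By Lemma A.2, Lemma A.1 applies to $g_0$ with
$$\lambda_0=13n\Lambda^2(T^{-1/2}+h)/\sqrt\alpha.$$
By Lemma A.3, it applies to $g_1$ with $\lambda_1$. Both conclusions hold together with probability at least $1-\alpha$.

On that event, $\theta^*$ is feasible. Hence $\|g_1(\hat\theta)\|\le\lambda_1$ and $\|g_0(\hat\theta)\|\le\|g_0(\theta^*)\|\le\lambda_0$. It follows that
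$$\|\hat\theta-\theta^*\|\le\min\Bigl\{\frac{416\,mn\Lambda^5(T^{-1/2}+h)}{\sqrt\alpha},\ \frac{144\,mn\Lambda^2\rho_T}{\sqrt{\alpha\eta}}\Bigr\}.$$
This proves Theorem 3.3(a). The argument for $g_0$ alone, with $\eta=0$, proves Corollary 3.4. ∎

### A.3 Lower Bound (Theorems 3.3(b) and 3.5)

We first construct the population. Let $\mathbb D$ be the closed unit disc in $\mathbb C$, and let $0<\varepsilon\le1/36$. Define
$$M(\omega)=\frac1{1+2\varepsilon\operatorname{Re}\omega},\qquad x_s(\omega)=M(\omega)(|\omega|^2+s),\qquad s\in[-1,1].$$
Draw $\omega\in\mathbb D$ with density proportional to $M$. Then $x_s(\omega)$ is the covariate of an agent with baseline $M|\omega|^2$ and responsiveness $M$ under incentive $s$. On $\mathbb D$,
$$|M-1|\le3\varepsilon,\qquad\bigl|x_s-s-|\omega|^2\bigr|\le6\varepsilon,\qquad|x_s|\le3.\tag{3}$$

**Lemma A.4 (Circular level sets).** *Fix $s\in[-1,1]$. The variable $x_s(\omega)$ has a density bounded by $1$. For almost every value $x$ that it takes, the following hold.*

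*(i) Given $x_s(\omega)=x$, the point $\omega$ is uniform in arc length on $\Gamma_x\cap\mathbb D$, where $\Gamma_x$ is a circle with centre $\varepsilon x$.*

*(ii) Put $u_s(x)=\mathbb P(x_s(\omega)>x)$. On the whole circle $\Gamma_x$, the function $1-|\omega|^2$ is at least $u_s(x)-18\varepsilon$ and varies by at most $24\varepsilon$.*

The centre does not depend on $s$. This is why one construction works against every experiment.

*Proof.* The equation $x_s(\omega)=x$ is equivalent to
$$|\omega|^2+s=x+2\varepsilon x\operatorname{Re}\omega.\tag{4}$$
This is the circle $|\omega-\varepsilon x|^2=\ell(x)^2$, where $\ell(x)^2=x-s+\varepsilon^2x^2$.

Apart from at most two points, each $\omega\in\mathbb D$ can be written uniquely as $\varepsilon x+\ell(x)e^{\mathrm i\vartheta}$ with $\ell(x)>0$ and $\vartheta\in[0,2\pi)$. The Jacobian of $(x,\vartheta)\mapsto\omega$ is
$$\ell\ell'+\varepsilon\ell\cos\vartheta=\tfrac12+\varepsilon^2x+\varepsilon\ell\cos\vartheta=\frac1{2M(\omega)}.$$
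So $(x,\vartheta)$ has the constant density $1/(2\int_{\mathbb D}M)$ on its range, which proves (i). Since $M\ge1-2\varepsilon\operatorname{Re}\omega$, we have $\int_{\mathbb D}M\ge\pi$. Integrating over $\vartheta$ bounds the density of $x_s$ by $1$.

This density bound and (3) give $u_s(x)\le1+s+6\varepsilon-x$. The circle meets $\mathbb D$ and its centre has modulus at most $1/2$, so $|\omega|\le2$ on it. By (4), $1-|\omega|^2$ is within $12\varepsilon$ of $1+s-x$ on the circle. This proves (ii). ∎

The noise will be built from the logistic density $f(y)=1/(2\cosh^2y)$, whose second moment is $\pi^2/12$.

**Lemma A.5 (Harmonic perturbation).** *For real $y$ and complex $|z|\le1/8$,*
$$|f(y-z)-f(y)|\le3|z|f(y).\tag{5}$$
*Let $\kappa=1/20$ and $H(y,\omega)=\operatorname{Re}f(y-\kappa\omega)-f(y)$. Then $H(y,\cdot)$ is harmonic on a neighbourhood of $\mathbb D$. For $\omega\in\mathbb D$, we have $|H(y,\omega)|\le3\kappa|\omega|f(y)$ and $\int H(y,\omega)\,dy=0$.*

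*Proof.* The function $f$ is holomorphic and non-zero on $|\operatorname{Im}z|<\pi/2$, with $f'/f=-2\tanh$. For real $a$ and $|c|\le\pi/4$,
$$|\tanh(a+\mathrm ic)|^2=\frac{\cosh2a-\cos2c}{\cosh2a+\cos2c}\le1.$$
Integrating $f'/f$ along a segment gives $|f(y-z)/f(y)-1|\le e^{2|z|}-1\le3|z|$.

The real part of a holomorphic function is harmonic. Finally, $f$ has antiderivative $\frac12\tanh$, so its integral along every horizontal line in the strip is $1$. ∎

**Lemma A.6 (Two close environments).** *Let $\Lambda$ be as in Theorem 3.3(b), and let $h>0$. Let $b:[0,1]\to[0,1]$ be non-increasing with $\mu=\int_0^1b>0$. There are two environments in $\mathcal P_h$, with causal parameters at distance $\min\{h,\mu\}/720$, such that for every procedure and every $T$ the laws of the data satisfy*
$$\operatorname{KL}(\mathbb P_1\|\mathbb P_0)\le\frac T{16}\int_0^1\psi(u)b(u)^2\,du.$$

*Proof.* **The environments.** Put $\varepsilon=\min\{h,\mu\}/36$. In both environments, every rival always posts the first coordinate vector $e_1$. Agents have
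$$\gamma_j=1/n,\qquad\mathcal E\mathcal E^\top=\operatorname{diag}(M(\omega),1,\dots,1),\qquad C(w)=\mathbf 1\{w=0\}.$$
The first coordinate of $B$ is $x_0(\omega)$. Its other coordinates are uniform on $[0,1]$, independent of each other and of $(\omega,O)$. The first coordinate of $X$ is therefore $x_s(\omega)$, where $s=n^{-1}\sum_je_1^\top\theta_j\in[-1,1]$.

Extend $b$ by zero to the right of $1$, and define
$$c_b=\int_{18\varepsilon}^1b\ge\frac\mu2,\qquad\Psi(z)=\frac1{c_b}\int_0^{\max\{z,0\}}b(u+18\varepsilon)\,du,\qquad\chi(\omega)=\Psi(1-|\omega|^2).$$
Then $0\le\chi\le1$, and $\chi$ vanishes outside $\mathbb D$. The two environments differ as follows.

- In environment 1, $\theta^*=\kappa\varepsilon e_1$, and $O$ is independent of $\omega$ with density $f$.
- In environment 0, $\theta^*=0$, and given $\omega$ the noise $O$ has density $f+\chi(\omega)H(\cdot,\omega)$.

By Lemma A.5, the latter is a probability density lying between $0.85f$ and $1.15f$.

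**The assumptions.** We have $\|B\|+\sum_j\|A_j\|\le3+\sqrt m$, and the conditional second moment of $O$ is at most $1$. This gives G1.

By Lemma A.4, the coordinates of $B$ are independent with densities bounded by $1$, and so are those of $X$. A unit vector has a coordinate of modulus at least $m^{-1/2}$. All unit projections therefore have densities bounded by $\sqrt m$, which gives G2.

Next, $\mathbb E[C(0)A_i]\succeq I/(2n)$ and $\mathbb P(C(W_J)=1)=\int_0^1\psi$, which gives G3. Finally, $\sum_j\|A_j-\mathbb EA_j\|=|M-\mathbb EM|\le6\varepsilon\le h$, which gives G4.

**One outcome.** Fix any profile and condition on $X$. Let $x$ be its first coordinate, and put $u=u_s(x)$. Write $\langle\cdot\rangle$ for the average over $\Gamma_x\cap\mathbb D$. By Lemma A.4(i), the conditional densities of $Y$ in the two environments are
$$f_1(y)=f(y-\kappa\varepsilon x)=f(y)+H(y,\varepsilon x),\qquad f_0(y)=f(y)+\langle\chi H(y,\cdot)\rangle.$$

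Let $\chi_*$ be the minimum of $\chi$ over the whole circle $\Gamma_x$. If $\Gamma_x\subseteq\mathbb D$, the mean value property gives $\langle H(y,\cdot)\rangle=H(y,\varepsilon x)$. Otherwise $\chi_*=0$. In both cases $\chi_*\langle H(y,\cdot)\rangle=\chi_*H(y,\varepsilon x)$, and hence
$$f_0(y)-f_1(y)=\langle(\chi-\chi_*)H(y,\cdot)\rangle-(1-\chi_*)H(y,\varepsilon x).\tag{6}$$

Since $b$ is non-increasing, on $[u-18\varepsilon,1]$ the function $\Psi$ is Lipschitz with constant $b(u)/c_b$ and satisfies $1-\Psi\le b(u)/c_b$. By Lemma A.4(ii), on $\Gamma_x$ we obtain
$$0\le\chi-\chi_*\le\frac{24\varepsilon\,b(u)}{c_b},\qquad1-\chi_*\le\frac{b(u)}{c_b}.$$
Also, $|H(y,\cdot)|\le3\kappa f(y)$ on $\mathbb D$, and $|H(y,\varepsilon x)|\le9\kappa\varepsilon f(y)$. Substituting in (6) and using $\varepsilon/c_b\le1/18$,
$$|f_0-f_1|\le\frac{81\kappa\varepsilon}{c_b}\,b(u)f\le\frac92\,\kappa\,b(u)f.$$
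Since $f_0\ge0.85f$,
$$\operatorname{KL}(f_1\|f_0)\le\int\frac{(f_1-f_0)^2}{f_0}\le25\kappa^2b(u)^2=\frac{b(u)^2}{16}.\tag{7}$$

**All rounds.** Reveal $Y_t$ to DM $i$ whenever $W_{Jt}=0$, whether or not it makes an offer. This only adds information.

Given the observed past, the profile, covariates and offers have the same joint law in both environments. The offers carry no information about the type beyond $X_t$. Given the profile and $X_t$, the outcome is revealed with probability $\psi(u)$, and $u$ is uniform on $[0,1]$ under every profile. By (7), each round contributes at most $\frac1{16}\int_0^1\psi b^2$ to the divergence. The chain rule for relative entropy completes the proof. ∎

*Main proof of Theorem 3.3(b).* We use Le Cam's two-point argument (Tsybakov, 2009, Chapter 2). If two laws have KL divergence at most $1/8$, Pinsker's inequality bounds their total variation distance by $1/4$. Suppose their parameters are at distance $\Delta$. The open balls of radius $\Delta/2$ around the parameters are disjoint, so under one of the laws any estimator has error at least $\Delta/2$ with probability at least $3/8$.

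If $h>0$, apply Lemma A.6 with $b=b_T$. By (2), the divergence is at most $1/16$. This gives the error threshold $\min\{h,\rho_T\}/1440$.

For any $h\ge0$, take also the population of Lemma A.6 with $M\equiv1$, with $B$ uniform on $[0,1]^m$, and with independent noise of density $f$. It satisfies G1–G4 with $h=0$. Compare $\theta^*=0$ with $\theta^*=e_1/(20\sqrt T)$. The first covariate has modulus at most $2$, so (5) and the chain rule bound the divergence by
$$T\Bigl(\frac{6}{20\sqrt T}\Bigr)^2<\frac18.$$
This gives the threshold $1/(40\sqrt T)$.

Since $r_T(h)\le T^{-1/2}+\min\{h,\rho_T\}$, the larger threshold is at least $r_T(h)/2880$. ∎

*Proof of Theorem 3.5.* Suppose that $\varphi_j(1-u_0)=1$ for some $j\in J$. Then $\psi=0$ on $[0,u_0]$. Apply Lemma A.6 with $b=\mathbf 1_{[0,u_0]}$. The two environments do not depend on $T$, and the divergence is zero for every procedure.

Otherwise, $\psi>0$ on $(0,1]$. For each fixed $\rho>0$, the right side of (1) tends to zero by dominated convergence. Thus $\rho_T\to0$, and Theorem 3.3(a) with $\alpha=\rho_T/2$ gives uniform consistency. ∎

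### A.4 Critical Radii (Section 4)

Recall that $\tau=1/(T\rho_T)\le1$. Consider first $\psi(u)=u^q$.

- If $q=0$, equation (1) reads $\rho_T=\tau$, so $\rho_T=T^{-1/2}$.
- If $q=1$, it reads $\rho_T=\tau(1+\log(1/\tau))$, or $T\rho_T^2=1+\log(T\rho_T)$. Since $\sqrt T\le T\rho_T\le T$, we get $1+\frac12\log T\le T\rho_T^2\le1+\log T$.
- If $q\ge2$, splitting the integral at $\tau^{1/q}$ gives $\tau^{1/q}\le\rho_T\le2\tau^{1/q}$. Hence $T^{-1/(q+1)}\le\rho_T\le2T^{-1/(q+1)}$.

For cutoff selection, $\psi$ vanishes on an interval $(0,u_0)$, so (1) gives $\rho_T\ge u_0$. For capped selection, $\psi\ge c^q$, so (1) gives $\rho_T^2\le1/(c^qT)$. ∎
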